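# Nonparametric Mixtures of Regressions with Unknown Noise: Optimal Rates Without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixtures of $K$ regression curves in which the curves, the covariate-dependent mixing weights and the $K$ noise laws are all *unknown* and nonparametric. The existing uniform consistency result assumes a shared noise law of a special form, and a covariate value at which the curves are farther apart than twice a diameter associated with that law. It gives no rate. First, we show that the model is identifiable for arbitrary noise laws if no two curves are parallel on a set of positive probability, and that this condition on the curves cannot be weakened. Then, for noise with an exponential moment, we show that the components can be learned at the same rate as the conditional law of the response. For $\beta$-smooth curves and weights on $[0,1]^d$, the error at a random covariate is of order $n^{-\beta/(2\beta+d)}$ in probability, uniformly over the model class, and this is minimax optimal. Finally, with shared noise, distinct constant weights can be learned at the rate $n^{-1/2}$ when $\beta\ge d/2$.

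## I. Introduction

We study the problem of learning a mixture of regressions from $n$ i.i.d. pairs $(X,Y)$. Given $X=x$, a hidden label $k$ is drawn with probability $w_k(x)$, and $Y$ equals $m_k(x)$ plus an error with law $F_k$. The gates $w_k$, the curves $m_k$ and the noise laws $F_k$ are unknown, and none of them is assumed to lie in a parametric family. With constant gates this is mixed regression, and in general it is a mixture of experts [1]. Estimating the conditional law of $Y$ is an ordinary regression problem. The difficulty is to split that law into its components, since a single distribution can be split in infinitely many ways.

Most results restrict the noise or the curves. The noise is Gaussian in [2], [3] and symmetric in [4], and the curves are linear in [5]. An unknown noise law shared by all components can also be identified from dependence between observations or coordinates [6], [7].

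Two works are closest to ours. Kitamura and Laage [8] show that non-parallel curves identify models with component-specific noise, including a version with covariate-dependent weights, under conditions on the moment generating or characteristic functions of the noise. For two components they give an estimator with a polynomial rate, which is not shown to be optimal. Aragam and Yang [9] prove uniform consistency for any $K$. They assume distinct constant weights, a shared noise law $N(0,\sigma^2)*G_0$ with $G_0$ compactly supported, and a point $x_0$ at which
$$\min_{j\ne k}|m_j(x_0)-m_k(x_0)|>2\operatorname{diam}(\operatorname{supp}G_0).\tag{1}$$
They expect that the convolution form can be relaxed, but obtain only pointwise consistency without it [9, Secs. 3.1 and 6]. They also point out the lack of optimality results [9, Sec. 2]. This leaves open whether uniform estimation needs these assumptions, and what the optimal rate is.

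Our contributions are the following.

- We prove identifiability, including that of $K$, for measurable gates and curves and arbitrary noise laws, under a sharp non-parallel condition (Theorem 1).
- We prove a Lipschitz bound on the components in terms of the conditional laws (Theorem 2). It reduces learning the mixture to regression with no loss in rate (Theorem 3).
- We determine the minimax rate in probability for Hölder gates and curves, for every $K$ (Theorem 4). The curves may cross and may stay far closer than the noise scale. The noise laws may be different, asymmetric or discrete.
- For shared noise and distinct constant weights, we obtain uniform $L^1$ consistency without (1) or the convolution form, and the parametric rate for the weights (Theorem 5).

Section II describes the model. Sections III and IV prove identifiability and stability. Section V presents and analyzes the estimator, and Section VI concludes.

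## II. System Model and Preliminaries

### A. Mixed regression setup

Let $K\ge2$. The covariate $X$ takes values in any measurable space, and
$$\mathbb P[Y\in\cdot\mid X=x]=\sum_{k=1}^K w_k(x)\,F_k(\cdot-m_k(x)).\tag{2}$$
The gates and curves are measurable, and the gates are positive and sum to one. The *decomposition at $x$* is the unordered list of the $K$ summands in (2). If the $F_k$ have mean zero, it determines the triples $(w_k(x),m_k(x),F_k)$ up to order.

**Assumption 1.** $\mathbb P[m_j(X)-m_k(X)=c]=0$ for all $j\ne k$ and all $c\in\mathbb R$.

For example, this holds if $X$ has a density on a cube, the curves are real analytic, and no two of them differ by a constant.

### B. Model class and uniform rates

Fix $B,\kappa>0$ and a function $\omega$ with $\omega(t)\to0$ as $t\downarrow0$. Let $\mathcal C$ be the class of models satisfying the following assumption.

**Assumption 2.** For all $j\ne k$:

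(a) $w_k\ge\kappa$ and $|m_k|\le B$.

(b) $F_k$ has mean zero and $\int e^{4|y|}dF_k(y)\le B$.

(c) $\mathbb P[|m_j(X)-m_k(X)-c|<t]\le\omega(t)$ for all $c\in\mathbb R$ and $t>0$.

Any exponential moment can be put in the form (b) by rescaling $Y$. Any model satisfying Assumption 1 satisfies (c) for some $\omega$.

All our rates are uniform. We write $Z_n=O_P(r_n)$ if for every $\alpha>0$ there are $C$ and $n_0$ such that $\mathbb P[|Z_n|>Cr_n]\le\alpha$ for all $n\ge n_0$ and *all* models in the class under discussion. Constants $C$ may depend on the parameters of the class and may change from line to line.

### C. Distances between decompositions

Let $\Theta$ be the set of $\theta=(w,a)$ with $w$ a probability vector and $a\in[-B,B]^K$, with the maximum norm $|\cdot|$. Let $\Theta_\kappa$ be the subset on which all $w_k\ge\kappa$. Let $\mathcal M$ be the set of transforms $z\mapsto\int e^{zy}dF(y)$ of laws satisfying (b). These are holomorphic and bounded by $B$ on $|\operatorname{Re}z|<4$, with value $1$ and derivative $0$ at the origin. For $\theta\in\Theta$ and $M\in\mathcal M^K$, set
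$$\Phi(\theta,M)(z)=\sum_k w_ke^{za_k}M_k(z).$$
With $\theta(x)=(w(x),m(x))$ and $M$ the true transforms, we have
$$\Phi_x(z):=\mathbb E[e^{zY}\mid X=x]=\Phi(\theta(x),M)(z).$$

Fix an integer $p\ge1$. For $0<s\le1$, define
$$\|g\|_{[s]}=\sup_{|\operatorname{Re}z|\le s}\frac{|g(z)|}{(1+|z|)^p}$$
and, with the minimum taken over permutations,
$$d_s\big((\theta,M),(\tilde\theta,\tilde M)\big)=\min_\pi\max_k\Big(|w_k-\tilde w_{\pi(k)}|+|a_k-\tilde a_{\pi(k)}|+\|M_k-\tilde M_{\pi(k)}\|_{[s]}\Big).$$

The laws in (b) form a weakly compact set, and weak convergence within it gives locally uniform convergence of the transforms. Hence $\mathcal M$ is compact in $\|\cdot\|_{[1]}$. Since $p\ge1$, the map $\Phi$ is Lipschitz in both arguments for each of these norms.

## III. Identifiability Without Separation

### A. Splitting a linear relation

Two representations of the same conditional law give a linear relation among translates of their noise laws. We show that any such relation breaks into smaller ones. Terms are grouped when their locations differ by an element of a fixed countable set, so the distance between locations plays no role. Grouping exponents by rational dependence is a classical device for exponential sums [10].

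**Lemma 1.** *Let $c_1,\dots,c_N:\mathbb R\to\mathbb C$ be continuous. There is a $\mathbb Q$-linear subspace $V\subset\mathbb R$ of dimension at most $N^2$ with the following property. Whenever $u_j\in\mathbb C$ and $b_j\in\mathbb R$ satisfy*
$$\sum_{j=1}^N u_je^{i\tau b_j}c_j(\tau)=0\quad\text{for all }\tau\in\mathbb R,\tag{3}$$
*the subsum over $\{j:b_j\in\Lambda\}$ vanishes identically for every coset $\Lambda$ of $V$.*

*Proof.* Let $\mathcal R$ be the ring of finite sums $\sum u\,e^{i\tau b}$ with real exponents $b$. Its nonzero elements have isolated zeros, so it is an integral domain. Call $r=(u_je^{i\tau b_j})_j\in\mathcal R^N$ a *relation* if (3) holds. If all relations are zero, take $V=\{0\}$.

Otherwise, choose a maximal set of relations $r^1,\dots,r^q$ that is linearly independent over the fraction field of $\mathcal R$. Then $q\le N$. Let $V$ be the $\mathbb Q$-span of their at most $N^2$ exponents. Let $D$ be a nonzero $q\times q$ minor of the matrix with rows $r^1,\dots,r^q$. By Cramer's rule, every relation $r$ satisfies
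$$Dr=\sum_{l=1}^q f_l\,r^l\qquad\text{for some }f_l\in\mathcal R.$$

Let $\Pi_\Lambda:\mathcal R\to\mathcal R$ keep only the terms with exponents in $\Lambda$. It is well defined because distinct exponentials are linearly independent. It commutes with multiplication by any element whose exponents lie in $V$, in particular by $D$ and by the entries of the $r^l$. Applying it to each coordinate gives
$$D\,\Pi_\Lambda r=\sum_l(\Pi_\Lambda f_l)\,r^l .$$
Multiply coordinate $j$ by $c_j$ and sum over $j$. The right side vanishes, so the subsum over $\Lambda$ vanishes wherever $D\ne0$. By continuity, it vanishes everywhere. ∎

We say that $V$ *resolves* $\theta=(w,a)$ if $a_1,\dots,a_K$ lie in distinct cosets of $V$.

### B. Uniqueness of the decomposition

**Theorem 1.** *Let a model with arbitrary noise laws satisfy Assumption 1. Suppose a second model of the form (2), with $\tilde K$ components, gives the same law of $(X,Y)$. Then $\tilde K\ge K$. If $\tilde K=K$, the two decompositions agree at almost every $x$.*

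*Conversely, if the curves violate Assumption 1, there are constant gates and mean-zero noise laws for which this uniqueness fails.*

*Proof.* Apply Lemma 1 to the characteristic functions of the $K+\tilde K$ noise laws. The space $V$ is countable, so by Assumption 1 it resolves $\theta(x)$ for almost every $x$.

For almost every $x$, equality of the conditional characteristic functions is a relation of the form (3). Consider its subsum over the coset of $m_k(x)$. This contains exactly one term of the first model, and that term is positive at $\tau=0$. So it also contains a term of the second model, which gives $\tilde K\ge K$. If $\tilde K=K$, each of these $K$ subsums contains exactly one term of each model. The two corresponding measures have the same Fourier transform and are therefore equal.

For the converse, suppose $m_1-m_2=c$ on a set $A$ of positive probability. If $c=0$, take $F_1=F_2$ and $w_1=w_2$. Moving some weight from one component to the other on $A$ changes the decomposition but not the law.

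If $c\ne0$, take $w_1=2w_2$, and let $F_1,F_2$ be uniform on centered intervals of lengths $4|c|/3$ and $2|c|/3$. On $A$, the two components occupy adjacent intervals and have the same height. Reflecting both about the midpoint of their union again changes the decomposition but not the law. ∎

**Remark 1.** If both models satisfy Assumption 1, then $\tilde K=K$ by symmetry. If Assumption 1 holds only on some region, the theorem applies conditionally on that region and still identifies the noise laws up to translation.

**Remark 2.** The result of [9] allows parallel curves, because it imposes (1) on the competing model too. We do not cover that case. When all curves are parallel and the gates are constant, the covariate carries no information about the decomposition.

## IV. Stability of the Decomposition

We now make Theorem 1 quantitative. Call a tuple $(\theta_1,\dots,\theta_L)\in\Theta_\kappa^L$ *generic* if, for every choice of pairs $j_l\ne k_l$, the $L$ numbers $a_{lj_l}-a_{lk_l}$ are linearly independent over $\mathbb Q$. Subtuples of a generic tuple are generic. Directly from the definition,
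$$\text{a subspace }V\text{ resolves all but at most }\dim V\text{ members of a generic tuple.}\tag{4}$$

Put $L_0=9K^2(K!+1)$. Call a tuple *$(C,s)$-stable* if, for all $M,\tilde M\in\mathcal M^K$ and all $\tilde\theta_1,\dots,\tilde\theta_L\in\Theta$, the inequality
$$d_{s/2}\big((\theta_l,M),(\tilde\theta_l,\tilde M)\big)\le C\delta,\qquad \delta=\max_{j\le L}\|\Phi(\theta_j,M)-\Phi(\tilde\theta_j,\tilde M)\|_{[s]},\tag{5}$$
holds for all but at most $L_0$ indices $l$. Some exceptions must be allowed, as the reflection example in Theorem 1 shows. What matters is that their number does not grow with $L$.

The next proof passes to a normalized limit, as is done for parametric mixtures in [11], [12]. Here the limit contains unknown functions, which we eliminate with Lemma 1.

**Lemma 2.** *Fix $L$ and $s\in(0,1]$. Every generic tuple $\theta^*$ has a neighborhood in $\Theta_\kappa^L$ whose members are $(C,s)$-stable for a common $C$.*

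*Proof.* Suppose not. Then there are sequences $\theta^\nu\to\theta^*$, $\tilde\theta^\nu$, $M^\nu$ and $\tilde M^\nu$ for which (5) with $C=\nu$ fails at $L_0+1$ indices. Pass to a subsequence along which these indices form a fixed set $I$, and $\tilde\theta^\nu,M^\nu,\tilde M^\nu$ converge to $\tilde\theta^*,M^*,\tilde M^*$. Since $d_{s/2}$ is bounded, $\delta_\nu\to0$. Therefore
$$\Phi(\theta_l^*,M^*)=\Phi(\tilde\theta_l^*,\tilde M^*)\quad\text{for all }l.$$
We will apply Lemma 1 on the line $z=i\tau$. The resulting identities extend to a strip by holomorphy.

*Step 1: the limits agree.* Apply Lemma 1 to the $3K$ functions $M_k^*$, $zM_k^*$ and $\tilde M_k^*$, obtaining $V$ with $\dim V\le9K^2$. By (4), $V$ resolves $\theta_l^*$ for at least $9K^2K!+1$ indices $l\in I$. For each of them, the argument of Theorem 1 gives a permutation $\pi_l$ with
$$w^*_{lk}e^{za^*_{lk}}M_k^*=\tilde w^*_{l\pi_l(k)}e^{z\tilde a^*_{l\pi_l(k)}}\tilde M^*_{\pi_l(k)}\quad\text{for all }k.$$
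Comparing values and derivatives at $0$ shows that the weights and locations agree. Hence the transforms agree too.

One permutation occurs on a set $I'$ of more than $9K^2$ of these indices. Relabel the second model so that it is the identity. Then $\tilde M^*=M^*$, and for each $l\in I'$ we have $\tilde\theta_l^*=\theta_l^*$ and $V$ resolves $\theta_l^*$.

*Step 2: the error in the noise laws is controlled.* Let $G^\nu=\tilde M^\nu-M^\nu$ and $\epsilon_\nu=\max_{l\in I'}|\tilde\theta_l^\nu-\theta_l^\nu|$, so that $\epsilon_\nu\to0$. Omitting the index $\nu$, we have for $l\in I'$
$$\sum_kw_{lk}e^{za_{lk}}G_k+\sum_k\big(\tilde w_{lk}e^{z\tilde a_{lk}}-w_{lk}e^{za_{lk}}\big)\tilde M_k=\Phi(\tilde\theta_l,\tilde M)-\Phi(\theta_l,M).\tag{6}$$
Thus the first sum has $\|\cdot\|_{[s]}$ norm at most $\delta_\nu+C\epsilon_\nu$. Lemma 3 in Appendix A, applied to any $K$ indices in $I'$, gives for large $\nu$
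$$\max_k\|G_k^\nu\|_{[s/2]}\le C(\delta_\nu+\epsilon_\nu).$$
The failure of (5) now implies $\nu\delta_\nu<C(\delta_\nu+\epsilon_\nu)$. Hence $\epsilon_\nu>0$ for large $\nu$, and $\delta_\nu/\epsilon_\nu\to0$.

*Step 3: the normalized limit vanishes.* By Montel's theorem, along a subsequence $G_k^\nu/\epsilon_\nu\to g_k$ locally uniformly on $|\operatorname{Re}z|<s/2$. The limits satisfy $g_k(0)=g_k'(0)=0$. We may also assume that $(\tilde\theta_l^\nu-\theta_l^\nu)/\epsilon_\nu\to(u_l,v_l)$ for $l\in I'$, where
$$\max_{l\in I'}|(u_l,v_l)|=1.\tag{7}$$
Dividing (6) by $\epsilon_\nu$ and taking the limit gives
$$\sum_ke^{za_{lk}^*}\Big[(u_{lk}+zw_{lk}^*v_{lk})M_k^*+w_{lk}^*g_k\Big]=0,\qquad l\in I'.\tag{8}$$

Apply Lemma 1 to the $3K$ functions $M_k^*$, $zM_k^*$ and $g_k$. Since $|I'|>9K^2$, the new subspace resolves $\theta_l^*$ for some $l\in I'$. For this $l$, every bracket in (8) vanishes. Its value and derivative at $0$ give $u_{lk}=v_{lk}=0$, and hence $g_k=0$ for every $k$.

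Now (8) is a relation among the functions $M_k^*$ and $zM_k^*$ alone. It therefore splits over the cosets of the space $V$ from Step 1, which resolves $\theta_l^*$ for *every* $l\in I'$. Thus $(u_{lk}+zw_{lk}^*v_{lk})M_k^*=0$ for all $k$ and all $l\in I'$. This contradicts (7). ∎

**Theorem 2.** *Fix $L$, $s\in(0,1]$ and $\alpha>0$. There is a $C$ such that, for every model in $\mathcal C$ and i.i.d. covariates $X_1,\dots,X_L$, the tuple $(\theta(X_1),\dots,\theta(X_L))$ is $(C,s)$-stable with probability at least $1-\alpha$.*

*Proof.* Let $\mathcal Q$ be the set of laws $Q$ on $\Theta_\kappa$ such that $Q(|a_j-a_k-c|<t)\le\omega(t)$ for all $j\ne k$, $c$ and $t$. These events are open, so $\mathcal Q$ is weakly closed, hence compact. It contains the law of $\theta(X)$ for every model in $\mathcal C$.

For $Q\in\mathcal Q$, a tuple drawn from $Q^{\otimes L}$ is almost surely generic. Indeed, the $\mathbb Q$-span of the locations in the first $l-1$ members is countable, and the differences in member $l$ avoid it almost surely.

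Let $O_C$ be the interior, in $\Theta_\kappa^L$, of the set of $(C,s)$-stable tuples. These open sets increase with $C$, and by Lemma 2 they cover all generic tuples. So for each $Q\in\mathcal Q$ there is a $C$ with $Q^{\otimes L}(O_C)>1-\alpha$. By the portmanteau theorem, this inequality persists in a weak neighborhood of $Q$. Take a finite subcover of $\mathcal Q$ and the largest of its constants. ∎

## V. Proposed Estimator

Algorithm 1 learns the noise laws from a fixed number of anchor points, and then fits the gates and curves at each $x$. It accepts any regression method for $\Phi_x$. Both minimizations are of continuous functions on compact sets, and we take measurable minimizers.

> **Algorithm 1: Demixing from anchor points**
>
> 1. Set aside the first $L=L_0+1$ covariates $X_1,\dots,X_L$ as anchors. From the other observations, compute a regression estimate $\hat\Phi_x$ of $\Phi_x$.
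> 2. Minimize $\max_{l\le L}\|\Phi(\theta_l,M)-\hat\Phi_{X_l}\|_{[1]}$ over $\theta_1,\dots,\theta_L\in\Theta$ and $M\in\mathcal M^K$. Keep the minimizing $\hat M$.
> 3. For each $x$, let $\hat\theta(x)=(\hat w(x),\hat m(x))$ minimize $\|\Phi(\theta,\hat M)-\hat\Phi_x\|_{[1/2]}$ over $\theta\in\Theta$.

The regression error and the demixing loss at $x$ are
$$R(x)=\|\hat\Phi_x-\Phi_x\|_{[1]},\qquad \ell(x)=d_{1/4}\big((\theta(x),M),(\hat\theta(x),\hat M)\big).$$
Below, $X$ denotes a new covariate, independent of the data.

### A. Reduction to regression

**Theorem 3.** *On any subclass of $\mathcal C$, if $R(X)=O_P(r_n)$, then $\ell(X)=O_P(r_n)$.*

*Proof.* The anchors are independent of $\hat\Phi$, so $R_0=\max_lR(X_l)=O_P(r_n)$. The true parameters are feasible in Step 2. Hence the fitted and true transforms differ by at most $2R_0$ in $\|\cdot\|_{[1]}$ at every anchor.

Apply Theorem 2 with $s=1$. Since there are $L_0+1$ anchors, on the event of stability (5) holds for at least one of them. Therefore
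$$\eta:=\min_\pi\max_k\|\hat M_{\pi(k)}-M_k\|_{[1/2]}=O_P(r_n).\tag{9}$$
The correspondingly permuted $\theta(x)$ is feasible in Step 3, with objective at most $R(x)+e^B\eta$. Thus, for every $x$,
$$\|\Phi(\hat\theta(x),\hat M)-\Phi_x\|_{[1/2]}\le2R(x)+e^B\eta.\tag{10}$$

Fix $\alpha>0$, and draw $L'=\lceil L_0/\alpha\rceil$ new covariates. Apply Theorem 2 to them with $s=1/2$. For a suitable $C$ and large $n$, with probability at least $1-2\alpha$, their tuple is $(C,1/2)$-stable and the right side of (10) is at most $Cr_n$ at all of them. On this event, at most $L_0$ of them have loss above $C^2r_n$.

The $L'$ losses all have the law of $\ell(X)$. Taking the expected fraction of large losses gives
$$\mathbb P[\ell(X)>C^2r_n]\le L_0/L'+2\alpha\le3\alpha.\qquad∎$$

**Remark 3.** Since $\ell$ is bounded, $r_n\to0$ implies that $\mathbb E\,\ell(X)\to0$ uniformly. If the $F_k$ are distinct, one permutation serves at all $x$ where the loss is small, because it must match $\hat M$ to $M$.

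**Remark 4.** By (9), the characteristic function of each $F_k$ is estimated within $O_P(r_n)(1+|\tau|)^p$, simultaneously for all $\tau$. Suppose $F_k$ has a density in a Sobolev ball of order $\gamma$. Fourier inversion on $[-T,T]$ then has squared $L^2$ error $O_P(r_n^2T^{2p+1}+T^{-2\gamma})$. Optimizing $T$ gives the $L^2$ rate $r_n^{2\gamma/(2\gamma+2p+1)}$, which we do not claim is optimal.

**Remark 5.** If $r_n\to0$, an upper bound on $K$ suffices. Choose the number of anchors for that bound, and select the smallest order whose minimum in Step 2 is at most $\sqrt{r_n}$. The true order passes with probability tending to one. A fit of smaller order, padded with zero weights, is at distance at least $\kappa$ from the truth at every anchor. On the event of stability, (5) gives $\delta\ge\kappa/C$, so that order is rejected with probability tending to one.

### B. The minimax rate for smooth gates and curves

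Let $\beta>0$ and take $p=\lceil\beta\rceil$. A function is *$(\beta,B)$-smooth* if its derivatives of order less than $p$ are bounded by $B$, and those of order $p-1$ are Hölder with exponent $\beta-p+1$ and constant $B$. Let $\mathcal C_\beta\subset\mathcal C$ consist of the models in which $X$ has a density between $1/B$ and $B$ on $[0,1]^d$, and all gates and curves are $(\beta,B)$-smooth. From now on,
$$r_n=n^{-\beta/(2\beta+d)}.$$

**Theorem 4.** *On $\mathcal C_\beta$, Algorithm 1 with the regression estimate of Appendix B satisfies $\ell(X)=O_P(r_n)$.*

*Conversely, suppose $\mathcal C_\beta$ contains a model with uniform $X$, $(\beta,B/2)$-smooth curves, and all $F_k=N(0,\sigma^2)$ with $\sigma>0$. Then there is a $c>0$ such that every estimator satisfies*
$$\sup_{\mathcal C_\beta}\mathbb P[\ell(X)\ge cr_n]\ge\tfrac14 .$$
*This holds even if the gates, the noise laws and the hidden labels are revealed.*

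*Proof.* The upper bound follows from Theorem 3 and Lemma 4 in Appendix B.

For the lower bound we use the hypercube method [13]. Divide $[0,1]^d$ into cells of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$ with corners $x_j$. Let $0\le\psi\le1$ be smooth, supported inside the unit cube, and equal to $1$ on a set of volume $2/3$. For signs $\chi_j\in\{\pm1\}$, put
$$g(x)=c_0h^\beta\sum_j\chi_j\,\psi\big((x-x_j)/h\big).$$
Add $g$ to *all* the curves $m_k^0$ of the given model. Their differences do not change, so for small $c_0$ all these models lie in $\mathcal C_\beta$.

The estimate $\hat g=K^{-1}\sum_k(\hat m_k-m_k^0)$ satisfies $|\hat g(x)-g(x)|\le\ell(x)$. So if $\psi((x-x_j)/h)=1$ and $\ell(x)<c_0h^\beta$, the sign of $\hat g(x)$ is $\chi_j$.

Two models differing only in $\chi_j$ give labeled samples with Kullback–Leibler divergence at most $2c_0^2nh^{2\beta+d}/\sigma^2$. This is at most $1/8$ for small $c_0$. By Pinsker's inequality, when the signs are uniformly random, any guess of $\chi_j$ is wrong with probability at least $3/8$. Averaging over $X$ and the signs, the event $\ell(X)\ge c_0h^\beta$ has probability at least $\frac23\cdot\frac38=\frac14$. ∎

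Thus, for each fixed $\alpha<1/4$, the minimax $(1-\alpha)$-quantile of the loss is of exact order $r_n$.

### C. Shared noise and constant weights

Let $\mathcal C_\beta^0\subset\mathcal C_\beta$ consist of the models with $F_1=\dots=F_K$ and constant gates satisfying $w_{k+1}-w_k\ge\kappa$. Shared noise and distinct weights are the structure assumed in [9].

Run Algorithm 1 on half of the sample, with the constraint $M_1=\dots=M_K$ in Step 2. Sort each $\hat\theta(x)$ by increasing weight. The truth remains feasible, so the proof of Theorem 3 is unchanged.

**Theorem 5.** *The following hold uniformly on $\mathcal C_\beta^0$.*

*(i) $\mathbb E\int|\hat m_k-m_k|\,dx\to0$ for every $k$.*

*(ii) For each fixed $\Delta>0$, the integral of $|\hat\theta(x)-\theta(x)|^2$ over $\{x:\min_{j\ne k}|m_j(x)-m_k(x)|\ge\Delta\}$ is $O_P(r_n^2)$.*

*(iii) There is an estimator $\check w$ with $|\check w-w|=O_P(n^{-1/2}+r_n^2)$. For $\beta\ge d/2$ this is $O_P(n^{-1/2})$, the rate available with observed labels.*

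*Proof.* If $\ell(x)<\kappa/2$, the sorted order is the correct matching. Thus (i) follows from Theorem 4 and boundedness.

For (ii), write $E_\theta(z)=\sum_kw_ke^{za_k}$, and let $M$ and $\hat M$ denote the common transforms. Put $\rho(x)=R(x)+\eta$. By Lemma 4 and (9), $\int\rho^2dx=O_P(r_n^2)$.

There is a disc around $0$, depending only on $B$, on which $|M|\ge1/2$. By (10), $|E_{\hat\theta(x)}-E_{\theta(x)}|\le C\rho(x)$ on such a disc. Cauchy's estimates then show that the two atomic measures $\sum_k\hat w_k(x)\delta_{\hat m_k(x)}$ and $\sum_kw_k\delta_{m_k(x)}$ have moments of orders $0,\dots,2K-1$ within $C\rho(x)$ of each other.

Call $\theta$ *$\Delta$-regular* if its weights are at least $\kappa/2$ and its locations are at least $\Delta$ apart. The above moments determine a measure with at most $K$ atoms. At a regular point, their Jacobian with respect to $(w,a)\in\mathbb R^{2K}$ is an invertible confluent Vandermonde matrix, up to column scaling. By the inverse function theorem and compactness,
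$$|\hat\theta(x)-\theta(x)|\le C_\Delta\,\rho(x)\quad\text{if }\theta(x)\text{ or }\hat\theta(x)\text{ is }\Delta\text{-regular}.\tag{11}$$
This bound first holds up to a permutation. That permutation is the identity when the bound is below $\kappa/2$, and otherwise (11) holds after enlarging $C_\Delta$. This proves (ii).

For (iii), we apply a one-step correction [14] to pairs of observations. Let $J=2K^2$. For $\vartheta=(\theta_1,\theta_2,\mu_2,\dots,\mu_J)\in\mathbb R^{4K+J-1}$, put
$$E_l=E_{\theta_l},\qquad P(z)=1+\sum_{j=2}^J\mu_jz^j/j!.$$
Let the polynomial map $\Psi(\vartheta)$ list the derivatives of orders $0,\dots,J$ at $0$ of $E_1P$ and $E_2P$. When the $\mu_j$ are the noise moments, these are the conditional moments of $Y$ at two covariates. Call $(\theta_1,\theta_2)\in\Theta^2$ *admissible* if all weights are at least $\kappa/2$ and the $K^2$ sums $a_{1j}+a_{2k}$ are at least $\Delta$ apart. Both members of an admissible pair are $\Delta$-regular.

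We claim that the Jacobian $D\Psi$ is injective at admissible pairs. Use dots for derivatives along a kernel vector, so that
$$\dot E_lP+E_l\dot P=O(z^{J+1}),\qquad l=1,2.$$
Then $\dot E_1E_2-\dot E_2E_1=O(z^{J+1})$. This function is a sum of $K^2$ exponentials with coefficients affine in $z$. It solves a constant-coefficient linear differential equation of order $J$, so it vanishes identically. Its exponents are distinct, and therefore
$$\dot w_{1j}/w_{1j}+z\dot a_{1j}=\dot w_{2k}/w_{2k}+z\dot a_{2k}\quad\text{for all }j,k.$$
Call the common value $u+zv$. Then $\dot E_l=(u+zv)E_l$, and $\dot P=-(u+zv)P+O(z^{J+1})$. Since $\dot P=O(z^2)$, we get $u=v=0$ and then $\dot P=0$. This proves the claim. By compactness, the pseudoinverse $D\Psi^+$ is bounded over admissible pairs and bounded $\mu$.

Choose $\Delta$ with $K^4\omega(2\Delta)\le1/4$, and split the second half of the sample into pairs. For each pair, form $\hat\vartheta$ from the two values of $\hat\theta$ and the moments of the fitted noise law. Keep the pairs for which $\hat\vartheta$ is admissible.

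By Assumption 2(c), the true sums in a pair are $2\Delta$ apart with probability at least $3/4$. Also, $\ell(X)\to0$ in probability. Hence, with probability tending to one, at least half of the pairs are kept.

For a kept pair with responses $Y,Y'$, let $T=(Y^j,Y'^j)_{0\le j\le J}$ and compute
$$\check\vartheta=\hat\vartheta+D\Psi(\hat\vartheta)^+\big(T-\Psi(\hat\vartheta)\big).$$
Condition on the first half of the sample and on all covariates. The vectors $\check\vartheta$ are then independent with bounded variances. If $\vartheta$ is the true parameter of the pair, then $\mathbb ET=\Psi(\vartheta)$, so Taylor's theorem gives $\mathbb E\check\vartheta=\vartheta+O(|\hat\vartheta-\vartheta|^2)$. By (11) and Cauchy's estimates for $\hat M-M$, a kept pair with covariates $x,x'$ has $|\hat\vartheta-\vartheta|\le C(\rho(x)+\rho(x'))$.

Let $\check w$ be the average, over kept pairs, of the first weight vector in $\check\vartheta$. Its conditional standard deviation is $O(n^{-1/2})$. Its conditional bias is at most $Cn^{-1}\sum_i\rho(X_i)^2=O_P(r_n^2)$, where the sum runs over the second half. ∎

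## VI. Conclusions

We showed that a nonparametric mixture of regressions can be learned without separation between its components and without a prescribed shape for the noise. Curves that are parallel only on null sets make the decomposition unique. With an exponential moment, the decomposition can then be learned at the rate of ordinary regression, which is optimal even when the labels and noise laws are known.

The constants in Theorem 2 come from compactness and are not explicit, and we make no claim that Algorithm 1 is computationally efficient. Our optimal rates concern the loss in probability and, for shared noise, the integrated loss away from crossings. For the expected loss over the whole domain we prove uniform consistency only. The optimal rates for the noise densities, and for the weights when $\beta<d/2$, remain to be determined.

## Appendix A: Inverting the System at $K$ Points

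The proof below divides by an exponential sum on circles that avoid its zeros, a standard method for convolution equations [15].

**Lemma 3.** *Let $(\theta_1^*,\dots,\theta_K^*)$ be generic and let $s\in(0,1]$. There are a neighborhood of this tuple in $\Theta_\kappa^K$ and a constant $C$ such that, for all tuples in the neighborhood and all $G_k$ holomorphic on $|\operatorname{Re}z|<2$,*
$$\max_k\|G_k\|_{[s/2]}\le C\max_l\Big\|\sum_kw_{lk}e^{za_{lk}}G_k\Big\|_{[s]}.$$

*Proof.* Let $A(z)=(w_{lk}e^{za_{lk}})_{l,k}$ and $H=AG$. Then
$$\det A(z)=\sum_\pi\operatorname{sgn}(\pi)\Big(\prod_lw_{l\pi(l)}\Big)e^{zb_\pi},\qquad b_\pi=\sum_la_{l\pi(l)}.$$
At a generic tuple, the $b_\pi$ are distinct. Take a compact neighborhood on which they remain distinct.

For $|\operatorname{Re}z_0|\le s/2$, the function $\zeta\mapsto\det A(z_0+\zeta)$ has the form $\sum_\pi c_\pi e^{\zeta b_\pi}$ with $\kappa^Ke^{-KB}\le|c_\pi|\le e^{KB}$. The functions of this form are nonzero and are indexed continuously by a compact set of parameters $(c,b)$. Each has no zero on some circle $|\zeta|=t$ with $0<t<s/2$. Nearby functions are uniformly bounded below on the same circle.

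A finite subcover therefore gives one constant $c>0$ such that, for every tuple in the neighborhood and every such $z_0$, we have $|\det A|\ge c$ on some circle around $z_0$ of radius less than $s/2$. On this circle, $G=\operatorname{adj}(A)H/\det A$ and the adjugate is bounded. The maximum principle gives
$$|G_k(z_0)|\le C(2+|z_0|)^p\max_l\|H_l\|_{[s]}.\qquad∎$$

## Appendix B: Estimating the Conditional Transform

We use piecewise polynomial least squares; see [13] for related estimators. Omitting the fixed number of anchors does not affect the bound, so we write $n$ for the sample size.

Divide $[0,1]^d$ into cells of side $h=1/\lceil n^{1/(2\beta+d)}\rceil$. In the cell containing $x$, let $U$ be the vector of monomials of degree less than $p$, in coordinates rescaled to the unit cube. With sums over the observations in that cell, set
$$\Gamma=\frac1{nh^d}\sum_iU(X_i)U(X_i)^\top,\qquad W_i=\frac{U(x)^\top\Gamma^{-1}U(X_i)}{nh^d},\qquad\hat\Phi_x(z)=\sum_iW_ie^{zY_i}.$$
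The density bounds put the spectrum of $\mathbb E\Gamma$ in $[2/C_0,C_0/2]$ for some $C_0=C_0(B,d,p)$. If the spectrum of $\Gamma$ is not contained in $[1/C_0,C_0]$, set $\hat\Phi_x=0$ instead.

**Lemma 4.** *Uniformly over $\mathcal C_\beta$ and over $x$, we have $\mathbb E\,R(x)^2\le Cr_n^2$.*

*Proof.* The entries of $\Gamma$ have variance $O(1/(nh^d))=O(r_n^2)$. By Chebyshev's inequality, the spectral condition fails with probability $O(r_n^2)$. In that case $R(x)\le Be^B$.

When the condition holds, the weights reproduce polynomials of degree less than $p$, and $\sum_iW_i^2\le C/(nh^d)$. The cell contains at most $C_0nh^d$ points, so $\sum_i|W_i|\le C$.

For $|\operatorname{Re}z|\le1$, the product and chain rules show that $x\mapsto\Phi_x(z)$ is $(\beta,C(1+|z|)^p)$-smooth. Taylor's theorem therefore bounds the bias:
$$\Big\|\sum_iW_i\Phi_{X_i}-\Phi_x\Big\|_{[1]}\le Ch^\beta\le Cr_n.$$

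It remains to bound $S(z)=\sum_iW_i\big(e^{zY_i}-\Phi_{X_i}(z)\big)$. The mean value inequality on unit discs gives
$$\|S\|_{[1]}^2\le C\int_{|\operatorname{Re}z|\le2}\frac{|S(z)|^2}{(1+|z|)^{2p}}\,dA(z),$$
where $dA$ is area measure. Given the covariates, $\mathbb E|S(z)|^2\le Be^{4B}\sum_iW_i^2\le Cr_n^2$ on this strip. The weight $(1+|z|)^{-2p}$ is integrable there because $p\ge1$. ∎
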